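# SECOND-ORDER NECESSARY CONDITIONS FOR PRODUCTION PLANNING: THE ENVELOPE-LIKE EFFECT AND POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the *extra term* in Maruyama's second-order necessary condition can be removed from his production-planning example, extended to several products with a compact, convex, downward closed capacity set. It can be removed, for all costs and demands and at all weak local minima, if and only if the capacity set is a polymatroid up to a change of units. For every other capacity set we construct a smooth problem in which the second derivative is negative in a critical direction at a strict weak local minimum. Examples with three products show that the coefficient 2 of the extra term is the best possible.

## 1. Introduction

The following production-planning problem will be called problem (PP): minimize

$$f(x)=\int_0^T\Phi(t,x(t),u(t))\,dt \tag{1.1}$$

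over absolutely continuous $x:[0,T]\to\mathbb R^n$, subject to

$$\dot x(t)=u(t)\in C\quad\text{a.e.},\qquad x(0)=x^0, \tag{1.2}$$

$$x_i(t)\ge r_i(t)\quad\text{for all }t\in[0,T],\ i=1,\dots,n. \tag{1.3}$$

The cost $\Phi$ is of class $C^2$ and the cumulative demand $r$ is continuous. The set $C$ is a *capacity set*: a compact convex subset of $\mathbb R^n_+$ with nonempty interior, such that $0\le u'\le u\in C$ implies $u'\in C$. Local minima are taken in the weak sense, that is, in the $L_\infty$-norm of the control.

Kawasaki [7], [8] found that infinitely many inequality constraints add an extra term to second-order conditions. Maruyama [10] obtained this term for control problems having both a state constraint and a convex control constraint. His illustration [10, Example 4.1] is a one-product problem of type (PP), in which the term is positive. More general necessary conditions were later given by Páles and Zeidan [12] and Hoehener [6], among others.

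A positive extra term may still be superfluous. Bonnans and Hermant [1] obtained conditions to which first-order state constraints, such as (1.3), contribute no extra term. They assume linear independence of the active constraints and finitely many junction points. Linear independence already fails in Maruyama's example, where production and stock vanish on the same interval. The term is also superfluous when the feasible set is *polyhedric* in the sense of Haraux [5] and Mignot [11]; see [2] and [16], and see [3] for the curvature of more general sets. However, an intersection of polyhedric sets need not be polyhedric [15], so the constraints (1.2) and (1.3) cannot be treated separately. We know of no earlier result that decides for which $C$ the term can be removed.

Our purpose is to decide this. Section 2 recalls Maruyama's condition. Section 3 shows that every capacity set other than a scaled polymatroid admits a finite sequence of exchanges that shrinks a deficit by a fixed factor. Section 4 contains three results.

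- For a scaled polymatroid, the extra term, the Slater condition and Maruyama's restriction on control variations can all be removed (Theorem 4.1).
- For every other capacity set, the condition without the extra term fails for some $C^\infty$ cost and a constant demand rate (Theorem 4.2). In these examples the integrand of the extra term is infinite at a point to which no multiplier gives mass.
- Among three-product problems with a bounded integrand, the coefficient 2 cannot be replaced by a smaller constant (Theorem 4.3).

## 2. Second-Order Necessary Conditions with an Extra Term

Let $\bar x$ be feasible, with control $\bar u$. Put $g=\bar x-r$ and $Z_i=\{t\mid g_i(t)=0\}$. The argument $[t]$ stands for $(t,\bar x(t),\bar u(t))$. We write $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, and $T_C(p)$ for the tangent cone of $C$ at $p$.

Let $\mathcal H$ be the Hilbert space of absolutely continuous $v$ with $v(0)=0$ and $\dot v\in L_2$, normed by $\|\dot v\|_2$. The derivatives

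$$Df\,v=\int_0^T(\Phi_x[t]\cdot v+\Phi_u[t]\cdot\dot v)\,dt,$$

$$Q(v)=\int_0^T\big(\Phi_{xx}[t](v,v)+2\Phi_{xu}[t](v,\dot v)+\Phi_{uu}[t](\dot v,\dot v)\big)\,dt$$

are continuous on $\mathcal H$. The dynamics and the state constraints are affine, so $Q$ is also the second derivative of the Lagrange function.

DEFINITION 2.1. Let

$$L=\{v\in\mathcal H\mid \dot v(t)\in T_C(\bar u(t))\text{ a.e.},\ v_i\ge0\text{ on }Z_i\text{ for all }i\}.$$

A direction $v\in L$ is *critical* if $Df\,v=0$. It is *control-radial* if $\bar u+s\dot v\in C$ a.e. for some $s>0$, which is condition (4.15) of [10]. It is *radial* if $\bar x+sv$ is feasible for some $s>0$.

DEFINITION 2.2. The *Slater condition* holds if some feasible trajectory satisfies (1.3) strictly and has its control in a compact subset of $\operatorname{int}C$. A *multiplier* is an $n$-tuple $\Psi$ of finite nonnegative measures, with $\Psi_i$ concentrated on $Z_i$, such that for a.e. $t$

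$$(\Phi_u[t]-\lambda(t))\cdot(u-\bar u(t))\ge0\quad\text{for all }u\in C, \tag{2.1}$$

where $\lambda(t)=\Psi((t,T])-\int_t^T\Phi_x[s]\,ds$.

Integration by parts gives

$$Df\,v=\int_0^T(\Phi_u[t]-\lambda)\cdot\dot v\,dt+\sum_i\int v_i\,d\Psi_i. \tag{2.2}$$

Hence $v_i=0$ holds $\Psi_i$-a.e. when $v$ is critical.

DEFINITION 2.3 ([8]). Given $v\in L$, consider the sequences $t_k\to t$ with $g_i(t_k)>0$ and $-v_i(t_k)/g_i(t_k)\to+\infty$. If such sequences exist, $E_i(t)$ is the supremum over them of

$$\limsup_k\frac{v_i(t_k)^2}{4g_i(t_k)}.$$

If none exists, $E_i(t)=0$ when $g_i(t)=v_i(t)=0$, and $E_i(t)=-\infty$ otherwise.

For critical $v$ we have $E_i\ge0$ $\Psi_i$-a.e., so the Lebesgue integral $\int E_i\,d\Psi_i$ is defined in $[0,+\infty]$.

THEOREM 2.1 ([10]). *Let $\bar x$ be a local minimum, and let the Slater condition hold. Let $v$ be critical and control-radial, with each $E_i$ bounded above. Then some multiplier satisfies*

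$$Q(v)+2\sum_i\int E_i\,d\Psi_i\ge0. \tag{2.3}$$

REMARK 2.1. Theorem 4.1 of [10] is written for one state constraint. The form above follows in the same way from Corollary 2.1 and Theorem 3.1 of [10], with the index set $[0,T]\times\{1,\dots,n\}$. We have added the upper bound on $E_i$, which says that the variational set of [10] is nonempty. Theorem 4.2 shows that for $n\ge2$ this bound cannot be omitted. Our proofs use Theorem 2.1 only for the existence of a multiplier, which is the case $v=0$.

## 3. Characterization of Capacity Sets

DEFINITION 3.1. A *polymatroid* is a set

$$\Big\{u\in\mathbb R^n_+\ \Big|\ \sum_{i\in S}u_i\le\rho(S)\text{ for all }S\subset\{1,\dots,n\}\Big\},$$

where $\rho$ is nondecreasing and submodular and $\rho(\emptyset)=0$. A *scaled polymatroid* is the image of a polymatroid under a positive diagonal matrix.

For example, two products sharing one machine, with individual upper bounds, give a scaled polymatroid. The two-machine set $\{u\ge0\mid 2u_1+u_2\le3,\ u_1+2u_2\le3\}$ is not one.

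We use the following case of Tomizawa's edge characterization (see [4, Section 17], and also [14]).

**(E)** *A polyhedral capacity set is a polymatroid if and only if each of its edges is parallel to some $e_i$ or $e_i-e_j$.*

We also use the elementary fact that every tangent cone of a polytope is generated by the edge directions that it contains.

To certain points $p\in C$ we attach a vector $\nu_p$ and a closed convex cone $K_p$ such that

$$\operatorname{dist}(u-p,K_p)\le\nu_p\cdot(u-p)\quad\text{for all }u\in C. \tag{3.1}$$

(i) The *corners* are $p^0=0$ and $p^i=m_ie_i$, where $m_i=\max_Cu_i$. For them we take $K_p=\{0\}$, $\nu_{p^0}=\mathbf 1$ and $\nu_{p^i}=\mathbf 1-2e_i$. The right side of (3.1) is then the $\ell_1$-norm of $u-p$.

(ii) If $C$ is a polytope, a *move* is the midpoint $p$ of an edge. We take $K_p=\mathbb Rd$, where $d$ is the direction of the edge. For $\nu_p$ we take a large multiple of a linear functional minimized over $C$ exactly on that edge. Then (3.1) holds at the vertices, and hence on $C$. Also $\nu_p\cdot d=0$.

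(iii) If $C$ is not a polytope, a *move* is a boundary point $p$ at which $T_C(p)$ is a half-space. We take $K_p=T_C(p)$ and $\nu_p=0$.

In both cases no move is a corner.

DEFINITION 3.2. A *word* is a finite sequence of letters, each of which is either a move or an index $i$, called a *contact*. For a word of length $N$, the *defect* $R$ of $y^0,\dots,y^N\in\mathbb R^n$ is the sum over $m=1,\dots,N$ of

$$\begin{cases}\operatorname{dist}(y^m-y^{m-1},K_p)&\text{if the $m$-th letter is the move }p,\\ |y^m-y^{m-1}|+|y^m_i|&\text{if it is the contact }i.\end{cases}$$

The word is a *rollover* with gain $\gamma>1$ if it has the following properties.

(R1) There is $A>0$ such that $y^0_1\ge\gamma y^N_1-AR$ for all $y^0,\dots,y^N$.

(R2) For some $\theta\in(0,1)$ there is a sequence with $y^0=-e_1$ and $y^N=-\theta e_1$ of the following kind. At each contact $i$, we have $y^m=y^{m-1}$ and $y^m_i=0$. At each move $p$, the increment $w=y^m-y^{m-1}$ satisfies $\nu_p\cdot w=0$, and $p+sw\in C$ for some $s>0$.

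(R3) If $\lambda\in\mathbb R^n$ satisfies $(\nu_p-\lambda)\cdot(u-p)\ge0$ for all $u\in C$ and all moves $p$ of the word, then $\lambda=0$.

Thus a rollover can shrink a deficit of product 1, but cannot cancel it without a defect.

LEMMA 3.1. *A capacity set that is not a polytope has a rollover, after renumbering the products.*

PROOF. The set $C$ is the intersection of its tangent half-spaces [13, Theorem 18.8]. Hence the moves have infinitely many outer unit normals. If $p_i=0$ at a move $p$, the normal is $-e_i$. If all $p_i>0$, the normal is nonnegative, since $C$ is downward closed. So two moves $p,p'$ have nonproportional nonnegative normals $a,a'$ with the same support. After renumbering and normalizing,

$$a_1=a_1'=1,\qquad a_2=\alpha>a_2'=\alpha'>0.$$

Take the following word: all contacts $i\ne1$, the move $p$, all contacts $i\ne2$, the move $p'$, all contacts $i\neq1$.

Along the three blocks of contacts, the vectors $y^m$ lie within $O(R)$ of $y^0_1e_1$, of $\eta e_2$ for some $\eta$, and of $y^N_1e_1$, respectively. The two moves give

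$$\alpha\eta-y^0_1\le O(R),\qquad y^N_1-\alpha'\eta\le O(R).$$

This proves (R1) with $\gamma=\alpha/\alpha'$.

For (R2), use on the three blocks the values

$$-e_1,\qquad-\frac{1+\delta}{\alpha}e_2,\qquad-\frac{(1+\delta)^2}{\gamma}e_1,$$

where $\delta>0$ and $(1+\delta)^2<\gamma$. The increments $w,w'$ satisfy $a\cdot w<0$ and $a'\cdot w'<0$. They are therefore interior to the tangent cones, and so are feasible directions.

Finally, a vector $\lambda$ as in (R3) is a multiple of both $a$ and $a'$, so it is zero. $\square$

Now let $C$ be a polytope. For an edge direction $d$ with $d_i\ne0$, put

$$\Pi_{d,i}\,y=y-(y_i/d_i)\,d.$$

Let $\mathcal W$ be the set of finite products of these projections. Products of oblique projections play a related role in the Skorokhod problem [9].

The segment $[0,p^i]$ is an edge. Hence $\mathcal W$ contains $\Pi_{e_i,i}$, which erases the $i$-th coordinate. For $n\ge2$ it also contains the orthogonal projection $P_i$ onto the $i$-th axis. For $n=1$ every capacity set is a polymatroid.

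LEMMA 3.2. *If a polyhedral capacity set is not a scaled polymatroid, then some $W\in\mathcal W$ has a diagonal entry of modulus greater than 1.*

PROOF. Suppose not. Join distinct indices $i,j$ by a link for each edge direction $d$ with $d_id_j\ne0$. We have

$$P_j\Pi_{d,i}\,e_i=-(d_j/d_i)\,e_j. \tag{3.2}$$

So the product of the ratios $|d_j/d_i|$ along a closed walk is at most 1. Reversing the walk shows that it equals 1. We can therefore rescale the coordinates so that every edge direction can be taken with entries $0,\pm1$. This conjugates $\mathcal W$ by a diagonal matrix and preserves diagonal entries. Applying (3.2) along a walk from $j$ back to $i$, we obtain

$$|W_{ji}|\le1\quad\text{for all }W\in\mathcal W\text{ and all }i,j\text{ joined by a walk}. \tag{3.3}$$

Consider an edge $F$ with midpoint $p$ and direction $d$, where the support $S$ of $d$ has at least two elements. Let $a$ be a linear functional maximized over $C$ exactly on $F$. For $l\in S$ we have $p_l>0$ and $p-\varepsilon e_l\in C\setminus F$ for small $\varepsilon>0$, so $a_l>0$. Since $a\cdot d=0$, the vector $d$ has entries of both signs. By (E), we can therefore choose $F$ with $|S|\ge3$.

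We claim that some edge direction $d'$, parallel neither to $d$ nor to an axis, has a support $S'$ meeting $S$. Otherwise $T_C(p)$ is generated by $\pm d$, the vectors $-e_l$ with $l\in S$, and vectors vanishing on $S$. Choose $i,k$ with $d_i=1$ and $d_k=-1$. Then $u_i+u_k$ attains its maximum over $C$ at every point of $F$. So the projection of $C$ onto the $(i,k)$-plane has an edge parallel to $e_i-e_k$. This projection is the face $C\cap\operatorname{span}(e_i,e_k)$ of $C$. Hence $d'=e_i-e_k$ has the claimed properties after all.

Changing the signs of coordinates does not affect (3.3), so we may normalize signs in the following three cases. Only the coordinates involved are displayed.

*Case 1: $|S\cap S'|=1$.* On suitable coordinates $(i,j,k,l)$ we have $d=(1,1,1,0)$ and $d'=(0,0,1,1)$. Applying $\Pi_{d,i},\Pi_{d',k},\Pi_{d,j},\Pi_{e_k,k},\Pi_{d,i},\Pi_{d',k}$ in turn gives

$$\begin{aligned}(1,0,0,0)&\to(0,-1,-1,0)\to(0,-1,0,1)\to(1,0,1,1)\\&\to(1,0,0,1)\to(0,-1,-1,1)\to(0,-1,0,2).\end{aligned}$$

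*Case 2: $d$ and $d'$ are not proportional on $S\cap S'$.* On suitable coordinates $(i,j,k)$ we have $d=(1,1,1)$ and $d'=(1,-1,*)$. Applying $\Pi_{d,k},\Pi_{d',i}$ gives

$$(0,0,1)\to(-1,-1,0)\to(0,-2,*).$$

*Case 3: $|S\cap S'|\ge2$, and $d,d'$ are proportional there.* Then $S\ne S'$. After exchanging $d$ and $d'$ if necessary, we have $d=(1,1,1)$ and $d'=(1,1,0)$ on suitable coordinates $(i,j,k)$. Applying $\Pi_{d,i},\Pi_{d',j},\Pi_{d,i}$ gives

$$(1,0,0)\to(0,-1,-1)\to(1,0,-1)\to(0,-1,-2).$$

Each case contradicts (3.3). $\square$

THEOREM 3.1. *A capacity set that is not a scaled polymatroid has, after renumbering the products, a rollover with gain $\gamma\ge2$.*

PROOF. Repeating a rollover raises its gain to a power, so any gain greater than 1 suffices. By Lemma 3.1 we may assume that $C$ is a polytope. By Lemma 3.2 we may take $W\in\mathcal W$ with $\gamma=W_{11}^2>1$. Write

$$\gamma P_1=(P_1WP_1)^2=\Pi_1\Pi_2\cdots\Pi_M, \tag{3.4}$$

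where each factor has the form $\Pi_{d,i}$.

All $\Pi_{e_i,i}$ with $i\ge2$ occur among the factors. Some factor has the form $\Pi_{d,1}$, because the product does not fix $e_1$. Replacing it by the equal product $\Pi_{e_1,1}\Pi_{d,1}$, we make $\Pi_{e_1,1}$ occur too.

Read (3.4) from left to right. For each factor $\Pi_{d,i}$, write the contact $i$ followed by a move with direction $d$. Let $y,y',y''$ be the three consecutive vectors belonging to these two letters. Since $\Pi_{d,i}d=0$, the quantity $|y-\Pi_{d,i}y''|$ is at most a constant times their defect. Hence $|y^0-\gamma P_1y^N|\le AR$ for some $A$, which gives (R1).

For (R2), start from $y^N=-e_1/\gamma$ and define $y=y'=\Pi_{d,i}y''$ backwards. In (R3), the move with direction $e_i$ forces $\lambda_i=0$. $\square$

## 4. Second-Order Necessary Conditions for the Production-Planning Problem

We first treat scaled polymatroids. The tool is the classical decomposition of a circulation into cycles.

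LEMMA 4.1. *Let $C$ be a scaled polymatroid, let $\bar x$ be feasible, and let $v\in L$. Then $v$ is the limit in $\mathcal H$ of radial directions $y$ such that $v-y\in L$ and each $y_i(t)$ lies between $0$ and $v_i(t)$.*

PROOF. We may assume that $C$ is a polymatroid. Put $e_0=0$ and $D=\{e_j-e_i\mid 0\le i,j\le n,\ i\ne j\}$. By (E) and Carathéodory's theorem,

$$\dot v=\sum_{d\in D}c_d\,d,\qquad 0\le c_d\in L_2,\qquad c_d(t)=0\text{ unless }d\in T_C(\bar u(t)).$$

To obtain measurable coefficients bounded by a multiple of $|\dot v|$, use at each $t$ the first suitable linearly independent subset of $D$ in a fixed list.

Let $\mathcal S$ be the convex set of all $y\in\mathcal H$ such that $\dot y=\sum b_dd$ with $0\le b_d\le c_d$, and each $y_i(t)$ lies between $0$ and $v_i(t)$. If $y\in\mathcal S$, then $y$ and $v-y$ belong to $L$. The radial elements of $\mathcal S$ form a bounded convex set. By Mazur's lemma, it suffices to approximate $v$ uniformly by such elements.

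For $\delta>0$, let $B_\delta$ be the set of times $t$ at which at least one of the following holds:

- $0<\operatorname{dist}(t,Z_i)<\delta$ for some $i$;
- $\sum_dc_d(t)>1/\delta$;
- $c_d(t)>0$ and $\bar u(t)+\delta d\notin C$ for some $d$.

Since $C$ is a polytope, $B_\delta$ decreases to a null set as $\delta\downarrow0$. Hence $\beta_\delta=\sum_d\int_{B_\delta}c_d\,dt$ tends to $0$.

Fix $\delta$ and put $t_k=kT/M$. Form a network with a node $o$ and nodes $(i,k)$, where $1\le i\le n$ and $1\le k\le M$. The symbols $(0,k)$ and $(i,M+1)$ both mean $o$. There are two kinds of arcs.

- For $d=e_j-e_i$, draw a *bad* and a *good* arc from $(i,k)$ to $(j,k)$. They carry the integrals of $c_d$ over $[t_{k-1},t_k]\cap B_\delta$ and over $[t_{k-1},t_k]\setminus B_\delta$, respectively.
- For $i\ge1$, draw a *storage* arc between $(i,k)$ and $(i,k+1)$ carrying $|v_i(t_k)|$. It points forwards if $v_i(t_k)\ge0$ and backwards otherwise.

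Flow is conserved at each $(i,k)$, and hence also at $o$. So the flow is a sum of simple directed cycles with positive weights. Delete the cycles that contain a bad arc. Their total weight is at most $\beta_\delta$, so the flow on each arc decreases by at most $\beta_\delta$.

Put $b_d=0$ on $B_\delta$. On $[t_{k-1},t_k]\setminus B_\delta$, let $b_d$ be $c_d$ times the fraction of flow retained on the corresponding good arc. Define $y\in\mathcal H$ by $\dot y=\sum b_dd$. By conservation and induction on $k$, the number $y_i(t_k)$ is the signed flow remaining on the storage arc. It therefore lies between $0$ and $v_i(t_k)$, and within $\beta_\delta$ of $v_i(t_k)$.

Let $M\to\infty$ along a subsequence on which all $b_d$ converge weakly in $L_2$. The functions $y$ converge uniformly to some $y^\delta\in\mathcal S$. Its coefficients $b_d$ vanish on $B_\delta$, and $|y^\delta_i-v_i|\le\beta_\delta$ for all $i$.

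It remains to show that $y^\delta$ is radial. The point $\bar u+\delta^2\dot y^\delta$ is a convex combination of $\bar u$ and of points $\bar u+\delta d\in C$, so it lies in $C$. If $\operatorname{dist}(t,Z_i)<\delta$, then $y^\delta$ is constant between $t$ and a nearest point of $Z_i$, so $y_i^\delta(t)\ge0$. At all other times $g_i$ is bounded below by a positive constant. Thus $\bar x+sy^\delta$ is feasible for small $s>0$. $\square$

THEOREM 4.1. *Let $C$ be a scaled polymatroid, and let $\bar x$ be a local minimum of (PP). Then $Df\ge0$ on $L$, and*

$$Q(v)\ge0\quad\text{for every critical }v. \tag{4.1}$$

PROOF. For radial $y$, local minimality gives $Df\,y\ge0$, and gives $Q(y)\ge0$ if $Df\,y=0$. Lemma 4.1 then shows that $Df\ge0$ on $L$.

Let $v$ be critical, and let $y$ be one of its approximants in Lemma 4.1. The numbers $Df\,y$ and $Df(v-y)$ are nonnegative and have sum zero. Hence $Df\,y=0$ and $Q(y)\ge0$. Letting $y\to v$ gives (4.1). $\square$

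REMARK 4.1. No assumption is made on the sets $Z_i$. The theorem also holds with a fixed right end point, if $v(T)=0$ is added to the definition of $L$, because the approximants then vanish at $T$. It covers the control set $[0,\infty)$ of [10, Example 4.1], since an upper bound larger than $\|\bar u\|_\infty$ has no local effect. In that example the extra term is therefore superfluous for every cost and every demand.

The usual Legendre-form argument [2] shows that (4.1) leaves no gap.

COROLLARY 4.1. *Let $C$ be a scaled polymatroid, let $\bar x$ be feasible, and let $\Phi_{uu}[t]\ge\alpha I$ a.e. for some $\alpha>0$. The following are equivalent.*

*(a) For some $c>0$, every feasible $x$ with $\|u-\bar u\|_\infty$ small satisfies $f(x)\ge f(\bar x)+c\|u-\bar u\|_2^2$.*

*(b) $Df\ge0$ on $L$, and $Q(v)>0$ for every critical $v\neq0$.*

PROOF. Under (a), the preceding proof gives $Df\ge0$ on $L$ and $Q(v)\ge2c\|\dot v\|_2^2$ for critical $v$.

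Suppose that (b) holds and (a) fails. Then there are feasible points $\bar x+s_kv^k$ with $s_k>0$, $\|\dot v^k\|_2=1$, $\|s_k\dot v^k\|_\infty\to0$ and

$$s_kDf\,v^k+\tfrac12s_k^2Q(v^k)\le o(s_k^2).$$

Hence $Df\,v^k\to0$ and $\limsup Q(v^k)\le0$. Every weak limit point $v$ is critical and satisfies $Q(v)\le0$, so $v=0$. Then $v^k\to0$ uniformly, and $\liminf Q(v^k)\ge\alpha$. This is a contradiction. $\square$

Property (a) will be called *quadratic growth*. We next show that Theorem 4.1 extends to no other capacity set.

THEOREM 4.2. *Let $C$ be any capacity set that is not a scaled polymatroid. There is a problem (PP) with $\Phi\in C^\infty$ and $r$ linear, satisfying the Slater condition, with the following properties.*

*(i) It has a local minimum $\bar x$ with quadratic growth and $\Phi_{uu}[t]=I$.*

*(ii) Some critical, control-radial direction $v$ satisfies $Q(v)<0$.*

*(iii) For this $v$, every multiplier satisfies $\sum_i\int E_i\,d\Psi_i=0$.*

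PROOF. Fix a rollover with gain $\gamma\ge2$.

*Step 1: the trajectory.* Choose $q$ in the interior of the simplex spanned by the corners, and put $r(t)=tq$. The slack $g$ then has velocity $\bar u-q$. We build $g$ from three kinds of pieces.

- The vectors $p^j-q$ positively span $\mathbb R^n$. So any two points of the open positive orthant can be joined within it by a sufficiently fine zigzag that uses only corners as controls. The time needed is at most a constant times their distance. Call such a path a *connection*.
- A contact $i$ is realized by a short V-shaped path. It arrives with control $p^0$ at a point where only $g_i$ vanishes, and leaves with control $p^i$. This is possible because $0<q_i<m_i$.
- A move $p$ is realized by a short segment in the open orthant, with control $p$.

Join the pieces realizing the letters of the rollover, in their order, by connections. This gives a loop $G$ from $\mathbf 1$ to $\mathbf 1$.

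On an initial interval $[0,s_0]$ use the control $p^1$, ending at $g(s_0)=\mathbf 1$. Take $s_0\in(0,1]$ so small that $g>0$ there. For $k\ge1$, *stage $k$* occupies an interval $[s_{k-1},s_k]$. It consists of a connection to $k^{-2}\mathbf 1$, a copy of $G$ shrunk by the factor $k^{-2}$ in time and space, and a connection to

$$g(s_k)=\gamma^{-4k}\mathbf 1. \tag{4.2}$$

Its duration is $O(k^{-2})$. Hence $T=\lim s_k$ is finite, and $g$ is Lipschitz with $g(T)=0$.

Put $\bar x=r+g$ and $x^0=g(0)$. The set $Z_i$ consists of $T$ and the tips of the V's with index $i$. The trajectory $x^0+tq$ verifies the Slater condition.

*Step 2: the cost.* Let $\Psi_i$ have mass $\gamma^{-k}$ at each tip with index $i$ in stage $k$, and no other mass. Put $\lambda(t)=\Psi((t,T])$. Obtain $\ell$ from $\lambda$ by smoothing each jump monotonically inside the time interval of its V, using a fixed rescaled profile. Then $|\ell-\lambda|\le1/2$, and $\ell=\lambda$ outside the V's. On stage $k$, the $j$-th derivative of $\ell$ is $O(k^{2j}\gamma^{-k})$. So $\ell$ is $C^\infty$ when extended by zero beyond $T$.

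The control $\bar u$ takes finitely many values $p$. Choose $\psi\in C^\infty(\mathbb R^n)$ equal to $\nu_p\cdot(u-p)+\frac12|u-p|^2$ near each of them. Choose a smooth $\chi$ with values in $[0,1]$, supported in $(0,s_0)$ and equal to 1 on an interval $J$. With $\kappa>0$ to be fixed in Step 4, put

$$\Phi(t,x,u)=\psi(u)+\ell(t)\cdot u-\chi(t)\{\nu_{p^1}\cdot u+\kappa(x_1-\bar x_1(t))^2\}.$$

This function is $C^\infty$, since $\bar x$ is affine on $[0,s_0]$. We have $\Phi_x[t]=0$, $\Phi_{uu}[t]=I$ and

$$\Phi_u[t]-\lambda=(1-\chi)\nu_{\bar u}+\ell-\lambda. \tag{4.3}$$

Only corners are used on the V's. So by (3.1), the left side of (2.1) is nonnegative on $[0,s_0]$ and is at least $\frac12\operatorname{dist}(u-\bar u,K_{\bar u})$ on $[s_0,T]$. In particular, $\Psi$ is a multiplier.

*Step 3: quadratic growth.* Let $\bar x+y$ be feasible, with $\|\dot y\|_\infty$ small. Put

$$R_k=\int_{s_{k-1}}^{s_k}\operatorname{dist}(\dot y,K_{\bar u})\,dt+\sum y_i(\tau),\qquad\Lambda=\sum_{k\ge1}\gamma^{-k}R_k.$$

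The sum in $R_k$ runs over the tips $\tau$ of stage $k$, each with its index $i$. All terms are nonnegative. By (2.2), $Df\,y\ge\Lambda$.

On $[0,s_0]$ we have $\bar u_1=m_1$, so $y_1$ is nonincreasing there. Thus $\xi=-y_1(s_0)\ge0$, and $|y_1|\le\xi$ on the support of $\chi$. Consequently

$$f(\bar x+y)-f(\bar x)\ge\Lambda-\kappa\xi^2+\tfrac12\|\dot y\|_2^2. \tag{4.4}$$

Cut stage $k$ into $N$ consecutive intervals, the $m$-th consisting of the piece for the $m$-th letter and of connections. The distance to a convex cone is sublinear, and $K_{\bar u}=\{0\}$ on connections and V's. Hence the values of $y$ at the end points of these intervals have defect at most $2R_k$. By (R1),

$$y_1(s_{k-1})\ge\gamma y_1(s_k)-2AR_k.$$

By (4.2), $y_1(s_k)\ge-\gamma^{-4k}$. Iteration therefore gives

$$\xi\le\gamma^{-3k}+2A\gamma^{2k}\Lambda\quad\text{for all }k\ge1.$$

If $0<\xi\le1$, take the least $k$ with $\gamma^{-3k}\le\xi/2$. Then $\gamma^{2k}\le\gamma^2(2/\xi)^{2/3}$, and so

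$$\Lambda\ge\frac{(\xi/2)^{5/3}}{2A\gamma^2}.$$

Whatever $\kappa$ is, it follows that $\Lambda\ge\kappa\xi^2$ for small $\xi$. Now (4.4) proves (i).

*Step 4: the direction.* Let $y^0,\dots,y^N$ and $\theta$ be as in (R2). Put $\dot v=-e_1/|J|$ on $J$. If the $m$-th letter is a move, let $\dot v$ be constant on its segment in stage $k$, with total increment $\theta^{k-1}(y^m-y^{m-1})$. Elsewhere put $\dot v=0$.

Then $v(s_k)=-\theta^ke_1$ and $v(T)=0$, and $v_i$ vanishes near each tip with index $i$. On a move in stage $k$, the vector $\dot v$ is $y^m-y^{m-1}$ times a positive factor of order $k^2\theta^k$. These factors are bounded, so $v$ is control-radial. By (2.2), (4.3) and (R2), it is critical. The direction $v$ does not depend on $\kappa$, and

$$Q(v)=\|\dot v\|_2^2-2\kappa\int\chi v_1^2\,dt.$$

A large $\kappa$ gives (ii).

*Step 5: the extra term.* At each tip with index $i$ we have $E_i=0$. Let $\tilde\Psi$ be any multiplier. On the segments of a move $p$, condition (2.1) reads

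$$\big(\nu_p+\ell(t)-\tilde\Psi((t,T])\big)\cdot(u-p)\ge0\quad\text{for all }u\in C.$$

Let $t\uparrow T$ along these segments. Since $\ell(t)\to0$, property (R3) gives $\tilde\Psi(\{T\})=0$. This proves (iii). $\square$

REMARK 4.2. The sequence in (R2) has defect zero by (3.1), so (R1) gives $\theta\ge1/\gamma$. By (4.2), it follows that $E_1(T)=+\infty$. Thus Theorem 2.1 is not contradicted, but its upper bound on $E_i$ is essential. The cost just constructed need not be globally convex in $u$, and $\bar u$ switches infinitely often.

COROLLARY 4.2. *For a capacity set $C$, the following are equivalent.*

*(a) $C$ is a scaled polymatroid.*

*(b) Condition (4.1) holds at every local minimum of every problem (PP) with this $C$.*

*(c) For every problem (PP) with this $C$, Theorem 2.1 holds without the upper bound on $E_i$.*

PROOF. Theorem 4.1 shows that (a) implies (b). Under the Slater condition a multiplier exists and the extra term is nonnegative, so (b) implies (c). Theorem 4.2 shows that (c) implies (a). $\square$

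It remains to ask whether (2.3) can be improved when the functions $E_i$ are bounded above.

THEOREM 4.3. *For every $\sigma<2$ there is a problem (PP) with three products, a polyhedral capacity set and $C^\infty$ data, whose cost is quadratic in $(x,u)$ and strongly convex in $u$, with the following property. Some local minimum with quadratic growth and some direction $v$ satisfy all hypotheses of Theorem 2.1, and*

$$Q(v)+\sigma\sum_i\int E_i\,d\Psi_i<0\quad\text{for every multiplier }\Psi. \tag{4.5}$$

PROOF. Let $\theta\in(0,1)$. With superscripts read modulo 2, put

$$a^0=(0,1-\theta,1),\qquad a^1=(1-\theta,0,1),$$

$$d^0=(\theta,-1,1-\theta),\qquad d^1=(-1,\theta,1-\theta),$$

$$C=\{u\ge0\mid\mathbf 1\cdot u\le3,\ a^0\cdot u\le2-\theta,\ a^1\cdot u\le2-\theta\}.$$

The last three inequalities are tight at $u=\mathbf 1$. Moreover, $\mathbf 1\cdot d^k=a^k\cdot d^k=0$ and $a^{k+1}\cdot d^k>0$.

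Let $T=3$ and $t_k=3-1/(k+1)$ for $k\ge0$. Let $\zeta$ be smooth and nondecreasing, equal to 0 up to $1/3$ and to 1 from $2/3$ on. Define $v(t)=\zeta(t)(0,1,-1)$ on $[0,2]$, and

$$v(t)=v(t_k)+\theta^k\zeta\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big)d^k\quad\text{on }[t_k,t_{k+1}],\qquad v(3)=0.$$

Then $v$ is $C^\infty$, with $v_1,v_2\ge0$, $\mathbf 1\cdot v=0$ and $v_3(t_k)=-\theta^k$.

Choose a smooth $h$ with $0<h\le1/2$ on $[0,1)$ and $h=0$ on $[1,3]$. Put $\bar u=(1-h)\mathbf 1$ on $[0,2]$ and $\bar u=\mathbf 1-\delta\dot v$ on $[2,3]$. For small $\delta>0$, this is a smooth control with values in $C$, and it lies in $\operatorname{int}C$ on $[0,1)$. Define

$$\bar x(t)=\int_0^t\bar u\,ds,\qquad g=(h,\,h,\,h+v_3^2),\qquad r=\bar x-g.$$

Adding a small positive multiple of $\zeta\mathbf 1$ to $\bar x$ makes (1.3) strict. Mixing the resulting control slightly with an interior point of $C$ gives the Slater condition.

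Let $\omega$ be a smooth probability density supported in $(1,2)$. For $\varepsilon>0$ and $\kappa=\theta/(1+\theta)^2$, put

$$\Phi=\varepsilon|u-\bar u(t)|^2+\omega(t)\{\mathbf 1\cdot(x-\bar x(t))-\kappa(x_2-\bar x_2(t))^2\}.$$

Let $\bar x+y$ be feasible, with $\|y\|_\infty\le1$. Fix $t\in[1,2]$, and put $z=\mathbf 1\cdot y(t)$ and $\xi=y_2(t)\in[0,1]$. On $[t,3]$ we have $y_1,y_2\ge0$, and $\mathbf 1\cdot y$ is nonincreasing. Also, $a^0\cdot y$ is nonincreasing on $[t,t_1]$, and $a^k\cdot y$ is nonincreasing on $[t_k,t_{k+1}]$.

We have $a^0\cdot y(t)\le z-\theta\xi$, and

$$a^{k+1}=\theta a^k+(1-\theta)\mathbf 1-(1-\theta^2)e_j$$

with $j=2$ for even $k$ and $j=1$ for odd $k$. Induction gives $a^{k-1}\cdot y(t_k)\le z-\theta^k\xi$ for all $k\ge1$. On the other hand, $a^{k-1}\cdot y(t_k)\ge y_3(t_k)\ge-\theta^{2k}$. Hence

$$z\ge\sup_{k\ge1}(\theta^k\xi-\theta^{2k})\ge\kappa\xi^2.$$

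The last inequality is clear for $\xi=0$. For $\xi>0$, choose $k\ge1$ with $\theta/(1+\theta)\le\theta^k/\xi\le1/(1+\theta)$. It follows that $f(\bar x+y)-f(\bar x)\ge\varepsilon\|\dot y\|_2^2$.

The direction $v$ is critical and control-radial, and $Q(v)=2\varepsilon\|\dot v\|_2^2-2\kappa$. Since $v_1,v_2\ge0$, the functions $E_1,E_2$ are nonpositive and their integrals vanish. Further, $Z_3=\{3\}$, $E_3(3)=1/4$, and $E_3=-\infty$ elsewhere.

For any multiplier, (2.1) gives $\lambda=0$ a.e. on $(0,1)$. So $\Psi_3(\{3\})=\int\omega\,dt=1$. The left side of (4.5) therefore equals

$$2\varepsilon\|\dot v\|_2^2-\frac{2\theta}{(1+\theta)^2}+\frac\sigma4.$$

This is negative if we first take $\theta$ close to 1 and then take $\varepsilon$ small. $\square$

## 5. Conclusion

For problem (PP), the capacity set determines whether Maruyama's extra term can always be removed. For scaled polymatroids, the second derivative alone is nonnegative on the whole critical cone at every weak local minimum. For every other capacity set this fails for some smooth data, and so does the integral condition (2.3) without the upper bound on $E_i$. With that bound, the coefficient 2 is the best constant valid for all three-product problems. We have not determined the best coefficient for an individual capacity set that is not a scaled polymatroid.
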